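\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{eg}[theorem]{Example}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp Bounds for Exact Relaxations]
{Sharp Bounds on Polynomial Extensions for Exact Relaxations of Semi-Infinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A semi-infinite program can be relaxed by substituting polynomial extensions $q(x)$ for its index variable. We determine how many extensions it takes for the relaxed feasible set to equal the true one, when the constraint is a quadratic form $u^TG(x)u$ over a ball. If $G$ is $m\times m$, then $m(m+1)/2$ explicit extensions suffice, with degrees linear in $m$. If $x$ has $n$ entries, then $2^{n+1}-n-1$ extensions suffice, whatever the size and degree of $G$. The first bound is sharp for every $m$, and the second for every $n\ge2$. Consequently, the exchange algorithm of Hu and Nie can be made to terminate for every objective, within an explicit number of loops. We also show that the Br\"ocker--Scheiderer bound $n(n+1)/2$ becomes exactly $2^{n+1}-n-2$ when the new inequalities must lie in the quadratic module of the given ones.
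\end{abstract}

\maketitle

\section{Introduction}

Let $f,g$ be polynomials and let $X\subseteq\re^n$ be a compact semialgebraic set. A generalized semi-infinite program (GSIP) has the form
\begin{equation}\label{gsip}
\left\{
\begin{array}{cl}
\min & f(x)\\
\mathit{s.t.} & g(x,u)\ge 0\quad\forall u\in U(x),\\
& x\in X,
\end{array}
\right.
\end{equation}
with index sets $U(x)\subseteq\re^m$. Write $\F$ for its feasible set. Following Hu and Nie \cite{HN}, we call a polynomial vector $q$ a \emph{polynomial extension} if $q(x)\in U(x)$ for all $x\in X$. It passes through $(\hat x,\hat u)$ if $q(\hat x)=\hat u$. The polynomial $g(x,q(x))$ is nonnegative on $\F$, and we call it the \emph{cut} of $q$.

The algorithm of \cite{HN} adds cuts successively and produces sets
\[
X=\F_0\supseteq\F_1\supseteq\cdots\supseteq\F .
\]
Its minimizers converge under continuity assumptions, and \cite{HN} asks for checkable conditions for finite convergence. Unlike a fixed index point, an extension can follow a curved piece of the boundary of $\F$. This suggests a question about the sets themselves:
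\begin{center}
\emph{Can $\F_k$ equal $\F$, and how many polynomial extensions does it take?}
\end{center}

We answer this for the constraint
\begin{equation}\label{quad}
g(x,u)=u^TG(x)u,\qquad U=\{u\in\re^m:\|u\|\le1\},
\end{equation}
where $G$ is a symmetric polynomial matrix. Here $\F=\{x\in X:G(x)\succeq0\}$ is given by a polynomial matrix inequality (PMI), and is typically nonconvex. PMIs appear as semi-infinite programs in \cite[Appendix~A]{HN}, with the sphere as index set. We use the ball, because a polynomial map from an open set to the sphere is constant. The restriction to quadratic forms has a reason. For inhomogeneous quadratics and for quartic forms, there may be no finite exact family at all (Section~\ref{sec:eg}).

Three lines of earlier work are related. Turan, J\"aschke and Kannan \cite{TJK} study cuts with index points depending on $x$, and give iteration bounds that depend on a tolerance. Schm\"udgen \cite{Schm} and Cimpri\v c \cite{Cim} use symmetric elimination to replace a PMI by finitely many scalar inequalities from its quadratic module. Huang \cite{Huang} makes this quantitative, with bounds on the number and on the degrees that are both at least exponential in $m$. That is the closest result we know. Finally, if arbitrary polynomials are allowed, a PMI is described by the $m$ coefficients of its characteristic polynomial. It is also described by $n(n+1)/2$ inequalities, by the theorem of Br\"ocker and Scheiderer \cite{Br,Sch}. These polynomials need not be cuts, and neither count survives when cuts are required.

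\bigskip\noindent
{\bf Contributions}\,
Let $\nu(G,X)$ be the least number of polynomial extensions for \eqref{quad} whose cuts define $\F$ in $X$. Our main result is
\begin{equation}\label{main}
\boxed{\ \nu(G,X)\ \le\ \min\Big\{\frac{m(m+1)}2,\ \ 2^{n+1}-n-1\Big\},\ }
\end{equation}
together with the sharpness of each of the two terms.
\begin{itemize}
\item The first bound is given by closed formulas, with cuts of degree at most $(6m-1)\deg G$. The number cannot be lowered, and the degree is optimal up to a constant factor (Theorems~\ref{thm:mup} and~\ref{thm:mlow}).

\item The second bound is attained for every $n\ge2$ and every $X$ with nonempty interior (Theorems~\ref{thm:nup} and~\ref{thm:nlow}). Thus the worst case is $5$ extensions in the plane, $12$ in $\re^3$ and $27$ in $\re^4$.

\item With suitable extensions, the algorithm of \cite{HN} stops within $\nu(G,X)+1$ loops for every objective. No convexity, genericity or constraint qualification is needed. No choice of extensions guarantees fewer loops (Theorem~\ref{thm:finite}).

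\item Every set $\{x\in\re^n:a_1(x)\ge0,\dots,a_m(x)\ge0\}$ is defined by $2^{n+1}-n-2$ elements of the quadratic module of the $a_j$, and this number is sharp (Theorem~\ref{thm:qm}). This answers the same question for linear forms over a simplex.
\end{itemize}

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:exact} relates $\nu(G,X)$ to the algorithm. Sections~\ref{sec:size} and~\ref{sec:dim} treat the bounds in $m$ and in $n$. Section~\ref{sec:eg} gives examples, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

\noindent
{\bf Notation}\,
We write $\re[x]$ for the real polynomials in $x=(x_1,\dots,x_n)$, and $e_k$ for the $k$th unit vector. The Moore--Penrose inverse of a symmetric matrix $A$ is $A^+$, and $A\oplus B$ is a block diagonal matrix. The quadratic module $\mathrm{QM}[a]$ of a tuple $a=(a_1,\dots,a_m)$ consists of all $\sigma_0+\sum_j\sigma_ja_j$ in which each $\sigma_j\in\re[x]$ is a sum of squares.

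\subsection{Some classical results}

We use the following facts.
\begin{itemize}
\item[(R1)] \emph{Tsen--Lang} \cite{Lang}. Over a field of transcendence degree $d$ over $\mathbb C$, every quadratic form in more than $2^d$ variables has a nontrivial zero.

\item[(R2)] \emph{Borsuk--Ulam} \cite{Mat}. If there is an odd continuous map from the unit sphere of $\re^k$ to $\re^N\setminus\{0\}$, then $N\ge k$.

\item[(R3)] \emph{Dimension} \cite[\S2.8]{BCR}. A nonempty semialgebraic set $E$ has the dimension of its Zariski closure, and $\dim(\overline E\setminus E)<\dim E$. The function field of an irreducible real algebraic set of dimension $d$ is formally real, of transcendence degree $d$ over $\re$.

\item[(R4)] \emph{\L ojasiewicz} \cite[\S2.6]{BCR}. Let $A$ be closed and semialgebraic, and let $p,\chi\in\re[x]$. If $\chi$ vanishes at all zeros of $p$ in $A$, then $|\chi|^L\le C(1+\|x\|^2)^{L'}|p|$ on $A$ for some positive integers $C,L,L'$.
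\end{itemize}

\subsection{Initial terms}

Let $p$ be a nonzero real analytic germ at $0$ in the variables $t_1,\dots,t_n$. Its \emph{initial term} $\ini(p)=ct^\alpha$ is the term of its Taylor series with the lexicographically smallest exponent. We call $\alpha$ the \emph{initial exponent}. Initial terms are multiplicative. The initial term of a polynomial at a point $z$ refers to the coordinates $t=x-z$.

\begin{lemma}\label{lem:in}
Initial terms have the following properties.
\begin{itemize}
\item[(i)] Given finitely many nonzero germs and $s\in\{\pm1\}^n$, there are points arbitrarily near $0$, with sign vector $s$, at which each germ has the sign of its initial term.
\item[(ii)] If $p\ge0$ near $0$, then $c>0$ and $\alpha\in2\N^n$.
\item[(iii)] The restriction of $p$ to $\{t_1=\dots=t_k=0\}$ is nonzero if and only if $\alpha_1=\dots=\alpha_k=0$. It then has the same initial term as $p$.
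\item[(iv)] For a fixed polynomial, the first $k$ entries of the initial exponent at $z$ depend only on $z_1,\dots,z_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $p=t_1^{\alpha_1}\big(p_1(t_2,\dots,t_n)+t_1p_2(t)\big)$ with $p_1\ne0$. Then $\ini(p)=t_1^{\alpha_1}\ini(p_1)$, which gives (iii) and (iv) by induction. For (i), first choose $(t_2,\dots,t_n)$ for the germs $p_1$ by induction, and then take $|t_1|$ small. Item (ii) follows from (i).
\end{proof}

\section{Exact relaxations}\label{sec:exact}

This section defines the number studied in the paper and shows that it governs the termination of the algorithm in \cite{HN}.

\subsection{Exact families}

\begin{defi}
Let $X\subseteq\re^n$ be semialgebraic. A family $q_1,\dots,q_N\in\re[x]^m$ is \emph{exact} for $G$ on $X$ if
\[
\{x\in X: q_i(x)^TG(x)q_i(x)\ge0,\ i=1,\dots,N\}=\{x\in X:G(x)\succeq0\}.
\]
The least such $N$ is denoted by $\nu(G,X)$.
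\end{defi}

The inclusion $\supseteq$ always holds. So exactness means that some cut is negative at each point of $X$ where $G\not\succeq0$. If $X$ is compact, we can scale the $q_i$ so that $\|q_i\|\le1$ on $X$. They are then polynomial extensions for \eqref{quad}, and the definition agrees with the one in the introduction.

\begin{eg}
Let $X=[-2,2]^2$ and
\[
G(x)=\begin{bmatrix}1+x_1&x_2\\x_2&1-x_1\end{bmatrix},
\]
so that $\F$ is the unit disc. Constant vectors give linear cuts, hence no finite family of them is exact. The vectors $(1-x_1,-x_2)$ and $(-x_2,1+x_1)$ give the cuts $(1\mp x_1)(1-\|x\|^2)$. Their sum is $2(1-\|x\|^2)$, so these two vectors are exact.
\end{eg}

The algorithm requires each extension to pass through a prescribed pair. The next lemma arranges this without weakening the cut.

\begin{lemma}\label{lem:interp}
Let $X$ be compact, let $q$ be a polynomial extension for \eqref{quad}, and put $p=q^TGq$. Suppose $\hat x\in X$ and $\hat u\in U$ satisfy $p(\hat x)<0$ and $\hat u^TG(\hat x)\hat u<0$. Then there is a polynomial extension $\tilde q$ through $(\hat x,\hat u)$ whose cut is negative on $\{x\in X:p(x)<0\}$.
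\end{lemma}

\begin{proof}
Replacing $q$ by $-q$ if necessary, assume $q(\hat x)^TG(\hat x)\hat u\le0$. The form $G(\hat x)$ is then negative on the segment $[q(\hat x),\hat u]$. Hence $G(x)$ is negative on $[q(x),\hat u]$ for all $x$ in a neighborhood $\Omega$ of $\hat x$.

Let $T_j$ be the $j$th Chebyshev polynomial and $\gamma_j=1-\cos\frac{\pi}{2j}$. Choose $j$ so large that $\gamma_j(1-p/p(\hat x))^2\le2$ on $X$, and put
\[
\psi=T_j\big(1-\gamma_j(1-p/p(\hat x))^2\big).
\]
Then $|\psi|\le1$ on $X$ and $\psi(\hat x)=1$. Moreover $p$ divides $\psi$, because $T_j(1-\gamma_j)=0$. For $R>\operatorname{diam}X$ and $L\in\N$, define
\[
\rho=1-\|x-\hat x\|^2/R^2,\qquad \lambda=\psi^2\rho^L,\qquad
\tilde q=(1-\lambda)q+\lambda\hat u .
\]
Since $0\le\lambda\le1$ on $X$ and $\lambda(\hat x)=1$, this is an extension through $(\hat x,\hat u)$. Its cut is negative on $X\cap\Omega$. On $X$ we have
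\[
|\tilde q^TG\tilde q-p|\le C\lambda\le C'|p|\,\rho^L,
\]
with $C,C'$ independent of $L$. For large $L$, the right side is at most $|p|/2$ on $X\setminus\Omega$. This proves the claim.
\end{proof}

\subsection{The algorithm}

The following is the algorithm of \cite{HN} for \eqref{quad}. The only new ingredient is the choice of extension in Step~3.

\begin{alg}\label{alg}
Let $X$ be compact, and let $q_1,\dots,q_N$ be an exact family of polynomial extensions, with cuts $p_1,\dots,p_N$.
\begin{description}
\item[Step 0] Set $k\coloneqq0$ and $\F_0\coloneqq X$.
\item[Step 1] If $\F_k=\emptyset$, report infeasibility and stop. Otherwise find a minimizer $\hat x_k$ of $f$ on $\F_k$.
\item[Step 2] Find a minimizer $\hat u_k$ of $u^TG(\hat x_k)u$ on $U$. If the minimum is nonnegative, return $\hat x_k$ and stop.
\item[Step 3] Choose $i$ with $p_i(\hat x_k)<0$. Apply Lemma~\ref{lem:interp} to $q_i$ to get an extension $\tilde q$ through $(\hat x_k,\hat u_k)$.
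\item[Step 4] Set $\F_{k+1}\coloneqq\{x\in\F_k:\tilde q^TG\tilde q\ge0\}$, increase $k$ by one, and return to Step~1.
\end{description}
\end{alg}

\subsection{Convergence properties}

We count one loop for each execution of Step~1.

\begin{theorem}[Finite convergence]\label{thm:finite}
For every objective and every choice of minimizers, Algorithm~\ref{alg} stops with a correct answer within $N+1$ loops. In particular, $\nu(G,X)+1$ loops can be guaranteed. No other choice of extensions in Step~3 guarantees fewer loops for all objectives and all choices of minimizers.
\end{theorem}

\begin{proof}
Since $\F\subseteq\F_k$, the answers in Steps~1 and~2 are correct. If Step~3 is reached, then $G(\hat x_k)\not\succeq0$, so the index $i$ exists by exactness. Lemma~\ref{lem:interp} gives $p_i\ge0$ on $\F_{k+1}$, so $i$ is never chosen again. Hence Step~3 is executed at most $N$ times.

For the last claim, take $f=0$. Whatever extensions are used, $\F_k\ne\F$ for $k<\nu(G,X)$. In each of these loops, Step~1 may return a point of $\F_k\setminus\F$.
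\end{proof}

The upper bounds also apply to GSIPs with moving ellipsoids $U(x)=a(x)+D(x)^TU$ and $g=(u-a(x))^TG(x)(u-a(x))$, where $a,D$ are polynomial. One uses the matrix $DGD^T$ and replaces each extension $q$ by $a+D^Tq$.

\section{Bounds in the Matrix Size}\label{sec:size}

This section gives an explicit exact family and shows that it is as small as possible.

\subsection{Explicit extensions}

Let $G_k$ be the leading $k\times k$ block of $G$, and write
\[
\det(tI_k+G_k)=\sum_{j=0}^kc_{k,j}\,t^{k-j}.
\]
For $1\le r\le k\le m$, define
\begin{equation}\label{explicit}
\begin{aligned}
B_{k,r}&\coloneqq\sum_{j=0}^{r-1}(-1)^jc_{k,r-1-j}\,G_k^{\,j},\\
q_{k,r}&\coloneqq\big(c_{k,r}^2+\tr B_{k,r}^2\big)B_{k,r}e_k-c_{k,r}B_{k,r}^2e_k .
\end{aligned}
\end{equation}
We append zeros to view $q_{k,r}$ in $\re[x]^m$. Its degree is at most $(3r-1)\deg G$, so its cut has degree at most $(6m-1)\deg G$.

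\begin{theorem}\label{thm:mup}
The $m(m+1)/2$ vectors \eqref{explicit} are exact for $G$ on $\re^n$.
\end{theorem}

\begin{proof}
Fix $x$ with $G(x)\not\succeq0$. Let $k$ be the least index such that $A\coloneqq G_k(x)\not\succeq0$, and let $r\ge1$ be the rank of $A$. We show that the cut of $q_{k,r}$ is negative at $x$.

First observe that
\begin{equation}\label{schur}
Aw\in\re e_k,\quad w_k\ne0\qquad\Longrightarrow\qquad w^TAw<0 .
\end{equation}
Indeed, in the basis $e_1,\dots,e_{k-1},w$ the form $A$ becomes $G_{k-1}(x)\oplus(w^TAw)$, and $G_{k-1}(x)\succeq0$. By \eqref{schur}, every vector in $\ker A$ has last entry zero. So $e_k$ lies in the range of $A$. Put $w=A^+e_k\neq0$. Then $Aw=e_k$ and $w^TAw=w_k$, so \eqref{schur} gives $w^TAw\le0$.

Write $c=c_{k,r}(x)$ and $B=B_{k,r}(x)$. The number $c$ is the product of the nonzero eigenvalues of $A$. Each such eigenvalue $\mu$ satisfies $\sum_{j=0}^r(-1)^jc_{k,r-j}(x)\mu^j=0$. Hence $B=cA^+$ on the range of $A$. Let $\lambda$ be the least absolute value of a nonzero eigenvalue. Then $\tr B^2\ge c^2/\lambda^2$, and so
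\[
0<\eps\coloneqq\frac{c^2}{c^2+\tr B^2}\le\frac{\lambda^2}{1+\lambda^2}<\lambda .
\]
By \eqref{explicit}, $q_{k,r}(x)=c\,(c^2+\tr B^2)\,v$ with $v=w-\eps A^+w$. Finally,
\[
v^TAv=w^TAw-2\eps\|w\|^2+\eps^2w^TA^+w\le-\eps\|w\|^2<0 .\qedhere
\]
\end{proof}

\subsection{Sharpness}

\begin{theorem}\label{thm:mlow}
Let $n=m(m+1)/2$, identify $\re^n$ with the symmetric $m\times m$ matrices, and let $G(Z)=Z$. If $0$ is an interior point of $X$, then every exact family has at least $m(m+1)/2$ members, and one of its cuts has degree at least $m$.
\end{theorem}

\begin{proof}
Let $p_i(Z)=q_i(Z)^TZq_i(Z)$ be the nonzero cuts of an exact family. Define the \emph{level} of $p_i$ as the least $r$ such that $p_i$ does not vanish on all symmetric matrices of rank at most $r$. Levels lie in $\{1,\dots,m\}$. We claim that at least $m-r+1$ cuts have level $r$. Summing over $r$ then gives $m(m+1)/2$.

If $p_i$ has level below $r$, then $p_i(V\diag(\lambda)V^T)$ is a nonzero polynomial in $V\in\re^{m\times(r-1)}$ and $\lambda\in\re^{r-1}$. Choose $(V,\lambda)$ small and generic with $\lambda>0$. This gives a matrix $Z_0\succeq0$ of rank $r-1$, interior to $X$, at which all cuts of level below $r$ are nonzero. They are positive there, since $Z_0\succeq0$. For $r=1$, take $Z_0=0$.

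For unit vectors $v\in\ker Z_0$, put $Z_v=Z_0-\eps vv^T$. Fix $\eps>0$ so small that all $Z_v$ lie in $X$ and the cuts of level below $r$ remain positive at them. Since $Z_v$ has rank $r$, the cuts of level above $r$ vanish at $Z_v$. As $Z_v\not\succeq0$, some cut of level $r$ satisfies
\[
0>p_i(Z_v)=q_i(Z_v)^TZ_0\,q_i(Z_v)-\eps\big(v^Tq_i(Z_v)\big)^2 .
\]
This forces $v^Tq_i(Z_v)\ne0$. Therefore the continuous map
\[
v\longmapsto\big(v^Tq_i(Z_v)\big)_{p_i\text{ of level }r}
\]
has no zero on the unit sphere of $\ker Z_0\cong\re^{m-r+1}$. It is odd, because $Z_{-v}=Z_v$. The claim follows from (R2).

In particular, some cut $p$ has level $m$. Choose $Z$ with distinct eigenvalues and $p(Z)\ne0$. Then $p(Z-tI_m)$ is a nonzero polynomial in $t$ with $m$ roots, so $\deg p\ge m$.
\end{proof}

\section{Bounds in the Dimension}\label{sec:dim}

We now bound $\nu(G,X)$ independently of the size and degree of $G$.

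\subsection{The upper bound}

The argument has the same outline as the proof of the Br\"ocker--Scheiderer theorem: describe the set outside a proper subvariety, and then descend in dimension. The use of (R1) over $K(\sqrt{-1})$ goes back to Pfister \cite{Pf}, and appears in Mah\'e's proof \cite{Mahe} of that theorem. Those proofs may multiply inequalities together. Here we may only use values of the form $G$.

\begin{lemma}\label{lem:generic}
Let $V\subseteq\re^n$ be an irreducible real algebraic set of dimension $d\ge1$. Then some family of at most $2^d-1$ polynomial vectors is exact for $G$ on $V\setminus V'$, where $V'$ is a proper algebraic subset of $V$.
\end{lemma}

\begin{proof}
Let $K$ be the function field of $V$. Denominators can be cleared, and the zeros of finitely many nonzero functions can be put into $V'$. So we may use vectors and changes of basis over $K$. We prove the claim for all symmetric matrices over $K$, by induction on the size $m$. Write $G(v)=v^TGv$.

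If $m\le2^d-1$, take a basis of $K^m$ that diagonalizes $G$. If $G(v)=-1$ for some $v\in K^m$, then $v$ alone suffices. Assume that neither case occurs.

Suppose $G(v)=0$ for some $v\ne0$. If $v^TGw\neq0$ for some $w$, then $G(w+\lambda v)=-1$ for a suitable $\lambda\in K$, which was excluded. So $Gv=0$, and we apply induction to a complement of $Kv$. We may therefore assume that $G(v)\ne0$ for all $v\neq0$.

The form $G(w)-\tau^2$ has $m+1>2^d$ variables. By (R1), it has a nontrivial zero $(w,\tau)$ over $K(\sqrt{-1})$. Then $w\ne0$, and after scaling $\tau\in\{0,1\}$. Writing $w=u+\sqrt{-1}\,v$ with $u,v\in K^m$, we get
\begin{equation}\label{split}
u^TGv=0,\qquad G(u)=\tau+G(v).
\end{equation}
If $u=0$, then $v\ne0$ and $G(v)\in\{0,-1\}$, which was excluded. Hence $G(u)\ne0$ and $K^m=Ku\oplus W$, where $W$ is the $G$-orthogonal complement of $u$. By \eqref{split}, $v\in W$.

Consider a point of $V$ at which these data specialize. If $G|_W$ is positive semidefinite there, then $G(v)\ge0$. So $G(u)\ge0$ by \eqref{split}, and $G\succeq0$. It thus suffices to apply induction to $G|_W$.
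\end{proof}

\begin{theorem}\label{thm:nup}
If $X$ is a semialgebraic set of dimension $d$, then $\nu(G,X)\le2^{d+1}-d-1$ for every $G$.
\end{theorem}

\begin{proof}
We choose cuts in stages. At each stage, let $E$ be the semialgebraic set of points of $X$ where $G\not\succeq0$ and all cuts chosen so far are nonnegative.

Suppose $\dim E=j\ge1$. Let $V_1,\dots,V_s$ be the $j$-dimensional irreducible components of the Zariski closure of $E$. For each $V_l$, Lemma~\ref{lem:generic} gives vectors $q_{l,1},\dots,q_{l,2^j-1}$, padded with zero vectors if necessary. Choose $\chi_l\in\re[x]$ vanishing on the other $V_{l'}$ but not identically on $V_l$. Add the cuts of
\[
q_i=\sum_{l=1}^s\chi_l\,q_{l,i},\qquad i=1,\dots,2^j-1 .
\]
On $V_l$, the cut of $q_i$ is $\chi_l^2$ times the cut of $q_{l,i}$. So the new set $E$ has dimension below $j$.

Once $E$ is finite, choose at each of its points a vector on which $G$ is negative, and interpolate by one polynomial vector. In total we use at most
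\[
1+\sum_{j=1}^d(2^j-1)=2^{d+1}-d-1
\]
vectors.
\end{proof}

This number increases with $d$, so \eqref{main} is proved.

\subsection{Sharpness}

We test cuts by their initial terms. Lexicographic orderings and flags of subvarieties also underlie the lower bounds in \cite{Br,Sch}. Here the flags branch, and the branch assigned to a cut depends on its own orders of vanishing. This makes the bound exponential.

Let $\Lambda$ be the set of words $\omega\in\{0,1,2\}^n$ such that
\begin{itemize}
\item the letter $1$ occurs in $\omega$, and
\item the letter $2$ can occur only as the first nonzero letter.
\end{itemize}
Let $\kappa(\omega)$ be the position of the first nonzero letter. There are $2^{n-k+1}-1$ words with $\kappa(\omega)=k$, so $|\Lambda|=2^{n+1}-n-2$. To each word we attach a point $z^\omega\in\N^n$ and a polynomial $a_\omega$:
\begin{equation}\label{words}
z^\omega_i=\sum_{j<i}3^{j-1}\omega_j,\qquad
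a_\omega(x)=\prod_{i=1}^n\phi(x_i-z^\omega_i)^{\omega_i},\qquad
\phi(t)=t(2t+1).
\end{equation}
The polynomial $\phi$ is positive at all nonzero integers. If $\omega$ and $\eta$ first differ at position $j$, then $z_i^\omega=z_i^\eta$ exactly for $i\le j$.

\begin{prop}\label{prop:tree}
Let $\Lambda'\subseteq\Lambda$ and $p_1,\dots,p_N\in\re[x]$. Suppose the following hold near $z^\omega$, for each $\omega\in\Lambda'$:
\begin{itemize}
\item[(i)] each $p_i$ equals $\sigma_0+\sum_{\eta\in\Lambda'}\sigma_\eta a_\eta$ for some polynomials $\sigma_0,\sigma_\eta$ that are nonnegative near $z^\omega$;
\item[(ii)] at each point where $a_\omega<0$, some $p_i$ is negative.
\end{itemize}
Then there is an injective map $\omega\mapsto i(\omega)$ on $\Lambda'$ such that $p_{i(\omega)}$ vanishes on $\{x_1=\dots=x_{\kappa(\omega)}=0\}$.
\end{prop}

\begin{proof}
Fix $\omega\in\Lambda'$, put $k=\kappa(\omega)$, and take initial terms in $t=x-z^\omega$. Note that $t_i=x_i$ for $i\le k$. We have $\ini(a_\omega)=t^\omega$. If $\eta\ne\omega$ first differs from $\omega$ at position $j$, then $\ini(a_\eta)$ is a positive multiple of
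\begin{equation}\label{monomial}
t_1^{\omega_1}\cdots t_{j-1}^{\omega_{j-1}}\,t_j^{\eta_j}.
\end{equation}
By Lemma~\ref{lem:in}(ii), all nonzero summands in (i) have initial terms with positive coefficients. These cannot cancel. So if $p_i\ne0$, then $\ini(p_i)$ is a positive multiple of the initial term of one summand.

Let $l$ be the position of the last nonzero letter of $\omega$, so that $\omega_l=1$. Take the sign vector $s$ with $s_i=1$ for $i<l$ and $s_i=-1$ for $i\ge l$. Then $t^\omega$ is negative at $s$. Every monomial \eqref{monomial} is positive at $s$:
\begin{itemize}
\item if $j<l$, it involves only positive variables;
\item if $j=l$, the exponent $\eta_l$ is even;
\item if $j>l$, then $\eta_j=1$, and its negative factors are exactly $t_l$ and $t_j$.
\end{itemize}

Apply Lemma~\ref{lem:in}(i) and (iii) on the subspace $\{t_1=\dots=t_{k-1}=0\}$, to $a_\omega$ and to those $p_i$ that do not vanish identically on it. We get a point near $z^\omega$ where $a_\omega<0$. By (ii), some $p_{i(\omega)}$ is negative there, so its initial term is negative at $s$. This term can only come from the summand $\sigma_\omega a_\omega$. Hence the initial exponent $\alpha$ of $p_{i(\omega)}$ at $z^\omega$ satisfies
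\begin{equation}\label{address}
\alpha\in\omega+2\N^n,\qquad \alpha_1=\dots=\alpha_{k-1}=0 .
\end{equation}
In particular $\alpha_k>0$, so $p_{i(\omega)}$ vanishes on $\{x_1=\dots=x_k=0\}$.

Suppose $i(\omega)=i(\eta)$, where $\omega$ and $\eta$ first differ at position $j$. By Lemma~\ref{lem:in}(iv), the initial exponents of this polynomial at $z^\omega$ and at $z^\eta$ have the same $j$th entry $\alpha_j$. By \eqref{address}, $\omega_j\equiv\eta_j\pmod 2$. So we may assume $\omega_j=0$ and $\eta_j=2$. All earlier letters are then zero, so $j<\kappa(\omega)$. Now \eqref{address} gives $\alpha_j=0$ for $\omega$ and $\alpha_j\ge2$ for $\eta$, a contradiction.
\end{proof}

Proposition~\ref{prop:tree} accounts for all but one of the cuts in Theorem~\ref{thm:nup}. The last one comes from a winding number. In the plane with coordinates $(y,z)$, put
\[
h=y^3-y-z^2,\qquad b=y+\tfrac12,\qquad
M=\begin{bmatrix}b^2+b&z\\z&b^2-b\end{bmatrix},
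\]
\begin{equation}\label{planar}
H=M\oplus\diag\big(h,\ h^2z,\ (y-2)hz\big).
\end{equation}
The eigenvalues of $M$ are $b^2\pm\sqrt{b^2+z^2}$. In particular, $M(1,0)\succ0$ and $H(3,1)\succ0$.

\begin{lemma}\label{lem:five}
We have $\nu(H,[-2,2]^2)\ge5$.
\end{lemma}

\begin{proof}
Take an exact family. The functions $t_1=h$ and $t_2=z$ are analytic coordinates at $(1,0)$. Every cut has the form
\[
\sigma_0+\sigma_1h+\sigma_2h^2z+\sigma_3(y-2)hz,
\]
with all $\sigma_j\ge0$ near $(1,0)$. The initial term of a nonzero summand is a positive constant, times the square of a monomial, times respectively
\[
1,\qquad t_1,\qquad t_1^2t_2,\qquad -t_1t_2 .
\]
The four exponents are distinct modulo $2$. So the initial term of a nonzero cut is of exactly one of these four types.

At the sign vectors $(-,+)$, $(+,-)$ and $(+,+)$, the only negative type is the second, the third and the fourth, respectively. At nearby points with these signs, $H$ has a negative diagonal entry. By Lemma~\ref{lem:in}(i), the family has a cut of each of these three types. These three cuts vanish on an arc of $\{h=0\}$. Since $h$ is irreducible, they vanish on the whole curve.

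The curve contains the oval $O=\{h=0,\ -1\le y\le0\}$, which winds once around $(-\frac12,0)$. On $O$ we have $H=M\oplus0$. Also $M\not\succeq0$ on $O$, because $|b|\le\frac12$ and $(b,z)\ne0$ there. If the family had at most four members, a single cut would be negative on all of $O$. Let $q_1,q_2$ be the first two entries of its vector, and put $\zeta=q_1+\mathrm iq_2$ and $w=b+\mathrm iz$. On $O$, this cut equals
\[
b^2|\zeta|^2+\operatorname{Re}(\overline w\zeta^2).
\]
So $\overline w\zeta^2$ maps $O$ into the open left half-plane, and has winding number $0$. But $\overline w$ has winding number $\pm1$ and $\zeta^2$ has even winding number. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:nlow}
Let $n\ge2$, and let $X\subseteq\re^n$ be semialgebraic with nonempty interior. Then $\nu(G,X)=2^{n+1}-n-1$ for some symmetric polynomial matrix $G$.
\end{theorem}

\begin{proof}
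Let $\Lambda'=\{\omega\in\Lambda:\kappa(\omega)\le n-2\}$, so that $|\Lambda'|=2^{n+1}-n-6$. Since $H(3,1)\succ0$, there is an invertible affine map $\theta$ of the plane such that $H(\theta(z^\omega_{n-1},z^\omega_n))\succ0$ for all $\omega\in\Lambda'$. Put
\[
G(x)=H\big(\theta(x_{n-1},x_n)\big)\oplus\diag\big(a_\omega(x):\omega\in\Lambda'\big).
\]
After an affine change of variables, we may assume that the interior of $X$ contains all $z^\omega$ and the set $\{0\}\times\theta^{-1}([-2,2]^2)$.

The cuts of an exact family satisfy the assumptions of Proposition~\ref{prop:tree}, with $\sigma_0$ coming from the first block. So at least $|\Lambda'|$ of them vanish on the plane $\Pi=\{x_1=\dots=x_{n-2}=0\}$. The second block of $G$ is zero on $\Pi$. By Lemma~\ref{lem:five}, at least five cuts do not vanish identically on $\Pi$. Hence
\[
\nu(G,X)\ge|\Lambda'|+5=2^{n+1}-n-1 .
\]
Equality follows from Theorem~\ref{thm:nup}.
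\end{proof}

\subsection{Simplex type constraints}

For a tuple $a=(a_1,\dots,a_m)$ in $\re[x]$, consider
\begin{equation}\label{simplex}
g(x,u)=a(x)^Tu,\qquad U=\{u\ge0:u_1+\dots+u_m\le1\}.
\end{equation}
Its cuts are combinations $\sum_jq_ja_j$ with $q_j\ge0$ on $X$. The multipliers no longer need to be single squares, and in the worst case this saves exactly one cut.

\begin{theorem}\label{thm:qm}
Let $n\ge1$ and $N=2^{n+1}-n-2$. For every tuple $a$, there are $p_1,\dots,p_N\in\mathrm{QM}[a]$, each with $\sigma_0=0$, such that
\[
\{x\in\re^n:a(x)\ge0\}=\{x\in\re^n:p_1(x)\ge0,\dots,p_N(x)\ge0\}.
\]
For the tuple $(a_\omega)_{\omega\in\Lambda}$ in \eqref{words}, no fewer elements of $\mathrm{QM}[a]$ suffice.
\end{theorem}

\begin{proof}
The last claim is Proposition~\ref{prop:tree} with $\Lambda'=\Lambda$.

For the first, run the proof of Theorem~\ref{thm:nup} with $G=\diag(a)$ and $X=\re^n$ until $\dim E\le1$. This uses at most $N-1$ cuts, all of the required form. It remains to find one polynomial of this form that is negative on $E$.

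The last two stages of that proof give cuts $p$ and $p'$ such that $T=\{x\in E:p(x)\ge0\}$ is finite and $p'<0$ on $T$. Multiplying $p$ by $\prod_{z\in T}\|x-z\|^2$, we may assume that $p=0$ on $T$ and $p<0$ on $E\setminus T$. By (R3), the set $T'=\overline E\setminus E$ is finite. Put $\chi=\prod_{z\in T'}\|x-z\|^2$, which is positive on $E$.

Let $A$ be the closure of $\{x\in E:p'(x)\ge0\}$. It misses $T$, so all zeros of $p$ in $A$ lie in $T'$. By (R4), there are positive integers $C,L,L'$ with
\[
\chi^Lp'\le C(1+\|x\|^2)^{L'}|p|\quad\text{on }A .
\]
The polynomial $2C(1+\|x\|^2)^{L'}p+\chi^Lp'$ has the required form. It is negative on $E\cap A$ by this inequality. It is negative on $E\setminus A$ because $p\le0$ and $p'<0$ there.
\end{proof}

If $X$ is compact, the multipliers in Theorem~\ref{thm:qm} can be scaled into the simplex. So $2^{n+1}-n-2$ polynomial extensions make the relaxation of \eqref{simplex} exact. This is sharp when $X$ has nonempty interior, since Proposition~\ref{prop:tree} only needs locally nonnegative multipliers.

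\section{Examples}\label{sec:eg}

The first example applies the bounds. The other two show that they do not extend to all quadratic polynomials, or to forms of degree four.

\begin{eg}
The PMI test problem in \cite[Appendix~A]{HN} has $n=2$ and $m=3$. The six vectors \eqref{explicit} give an exact relaxation, and by Theorem~\ref{thm:nup} some five vectors do. With the latter, Algorithm~\ref{alg} stops within six loops for every objective. The same holds for every PMI in two variables, of any size and degree.
\end{eg}

\begin{eg}
Let $X=[-2,2]^2$, $U=[-1,1]$ and $g=(u-x_1)^2+x_2$. On the line $x_2=0$, the cut of an extension $q$ equals $(q(x_1,0)-x_1)^2$. This is not identically zero, since $|q(2,0)|\le1$. So any finitely many cuts are all positive at some point $(x_1,0)$ with $|x_1|<1$. They remain positive at the infeasible points $(x_1,-\eps)$ for small $\eps>0$. Hence no finite family is exact.
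\end{eg}

\begin{eg}
Let $X=[1,2]\times[-1,1]$, let $U$ be the unit disc, and let
\[
g=(u_1^2-x_1u_2^2)^2+x_2u_2^4 .
\]
Then $\F=\{x\in X:x_2\ge0\}$. Write a nonzero extension as $q=x_2^k\tilde q$ with $\tilde q(x_1,0)\not\equiv0$. Its cut is $x_2^{4k}g(x,\tilde q)$. On the line $x_2=0$, the second factor is $(\tilde q_1^2-x_1\tilde q_2^2)^2$. This is not identically zero, because $x_1$ is not a square in $\re(x_1)$. As in the previous example, any finitely many cuts are nonnegative at some point $(x_1,-\eps)$. Hence no finite family is exact.
\end{eg}

\section{Conclusions and Discussions}\label{sec:con}

For quadratic forms over a ball, finitely many polynomial extensions always recover the feasible set. Their worst-case number is $m(m+1)/2$ for a fixed matrix size, and $2^{n+1}-n-1$ for a fixed dimension $n\ge2$. This gives a class of nonconvex problems, recognizable by inspection, on which the algorithm of \cite{HN} can be made to converge finitely.

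Several questions remain open.
\begin{itemize}
\item Each term in \eqref{main} is sharp when the other parameter is free. What is the worst case when both $m$ and $n$ are fixed?
\item Our degree bound covers only the family \eqref{explicit}, whose cuts can all be imposed in a single relaxation. What degrees are needed in Theorem~\ref{thm:nup} and in Lemma~\ref{lem:interp}?
\item The lower bound on loops in Theorem~\ref{thm:finite} uses ties among minimizers. How many loops are needed in the worst case when all minimizers are unique?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BCR}
J.~Bochnak, M.~Coste and M.-F.~Roy,
\emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Br}
L.~Br\"ocker,
On basic semialgebraic sets,
\emph{Exposition. Math.} 9 (1991), 289--334.

\bibitem{Cim}
J.~Cimpri\v c,
Real algebraic geometry for matrices over commutative rings,
\emph{J. Algebra} 359 (2012), 89--103.

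\bibitem{HN}
X.~Hu and J.~Nie,
Polynomial optimization relaxations for generalized semi-infinite programs,
arXiv:2303.14308.

\bibitem{Huang}
L.~Huang,
On the complexity of matrix Putinar's Positivstellensatz,
arXiv:2406.13980.

\bibitem{Lang}
S.~Lang,
On quasi algebraic closure,
\emph{Ann. of Math.} 55 (1952), 373--390.

\bibitem{Mahe}
L.~Mah\'e,
Une d\'emonstration \'el\'ementaire du th\'eor\`eme de Br\"ocker--Scheiderer,
\emph{C. R. Acad. Sci. Paris S\'er. I} 309 (1989), 613--616.

\bibitem{Mat}
J.~Matou\v sek,
\emph{Using the Borsuk--Ulam Theorem}, Springer, 2003.

\bibitem{Pf}
A.~Pfister,
Zur Darstellung definiter Funktionen als Summe von Quadraten,
\emph{Invent. Math.} 4 (1967), 229--237.

\bibitem{Sch}
C.~Scheiderer,
Stability index of real varieties,
\emph{Invent. Math.} 97 (1989), 467--483.

\bibitem{Schm}
K.~Schm\"udgen,
Noncommutative real algebraic geometry: some basic concepts and first ideas,
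in \emph{Emerging Applications of Algebraic Geometry}, Springer, 2009, 325--350.

\bibitem{TJK}
E.~M.~Turan, J.~J\"aschke and R.~Kannan,
Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs,
arXiv:2303.00219.

\end{thebibliography}

\end{document}
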